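\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,enumitem,parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\unc}{\mathrm{unc}}
\newcommand{\csym}{\mathrm{cs}}
\newcommand{\all}{\mathrm{all}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\Large\sffamily\bfseries The Optimal Symmetry Coefficient of\\ Legendre Functions with Prescribed Shape}
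\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The symmetry coefficient $\alpha(h)$ of a Legendre function $h$ enters the step size bounds of Bregman first-order methods. It equals one only for quadratics, whose ellipsoidal sublevel sets may fit the geometry of a problem poorly. This paper asks how much a convex body in $\R^n$ must be distorted before it becomes a sublevel set of a function with $\alpha(h)\ge a$. The case $a=1$ is John's theorem. We determine the worst-case distortion for every $a\in(0,1]$ in three classes of bodies. For unconditional bodies it is $n^{1/p}$ up to an absolute constant, where $a=\alpha(|\cdot|^p)$. For centrally symmetric bodies it is $n^{1/p}$ up to a logarithmic factor, where $a=\tan^2(\pi/(2p))$. For arbitrary bodies it is of order $1+an$. At constant distortion, the best coefficients that can be guaranteed are therefore of order $1/\log n$, $1/\log^2 n$, and $1/n$, respectively. Our constructions are positively homogeneous, while the matching obstructions apply to all Legendre functions.
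\end{abstract}

\section{Introduction}

Bregman methods adapt to the geometry of an optimization problem through the choice of a reference function $h$. The associated Bregman distance $D_h$ is rarely symmetric, and Bauschke, Bolte and Teboulle \cite{BBT} measured this by the \textit{symmetry coefficient} $\alpha(h)=\inf_{x\ne y}D_h(x,y)/D_h(y,x)$. Their analysis of the NoLips algorithm admits step sizes up to $1+\alpha(h)$ times the reciprocal of the relative smoothness constant. The condition $\alpha(h)>0$ also occurs in the theory of the Monge--Amp\`ere equation, where it characterizes the engulfing property \cite{FM}.

The closest earlier work concerns the coefficient of a given function. Write $\alpha_p\coloneqq\alpha(|\cdot|^p)$. Kindermann \cite{Kin} proved that $\alpha(\norm{\cdot}_p^p)\ge1/(2(p-1))$ for $p\ge2$. Nilsson and Giselsson \cite{NG} computed $\alpha_p$, proved that $\alpha_p\sim1/(2p)$, and showed that $\alpha(\norm{\cdot}_2^p)=\alpha(\norm{\cdot}_p^p)=\alpha_p$ in every dimension. They also proved, with no extra regularity, that $\alpha(h)=1$ forces $h$ to be quadratic.

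These facts point to a trade-off. As $p$ grows, the sublevel sets of $\norm{\cdot}_p^p$ approach a cube, and the coefficient tends to zero. Could a different function follow the cube equally well and be more symmetric? What happens for other shapes? For a convex body $C\subset\R^n$ and $a\in(0,1]$, define the \textit{distortion}
\begin{equation}\label{eq:Delta}
\Delta(C,a)\coloneqq\inf\left\{\delta\ge1\ \middle|\
\begin{array}{l}
C\subset\{h\le1\}\subset z+\delta C\text{ for some }z\in\R^n\\
\text{and some Legendre function }h\text{ with }\alpha(h)\ge a
\end{array}\right\}.
\end{equation}
Let $\Delta_n^{\unc}(a)$, $\Delta_n^{\csym}(a)$, and $\Delta_n^{\all}(a)$ be its suprema over the unconditional, the centrally symmetric, and all convex bodies in $\R^n$. Since $\Delta(C,1)$ is the Banach--Mazur distance from $C$ to the Euclidean ball, their values at $a=1$ are the constants $\sqrt n$, $\sqrt n$, and $n$ of John's theorem \cite{John}. We know of no earlier study of the case $a<1$. The following are our \textbf{main contributions:}

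\begin{enumerate}[label={\bfseries C\arabic*}]
\item\label{C1} In Theorem~\ref{thm:unc} we prove that, for all $n\ge1$ and $p\ge2$,
\[
\tfrac1{81}\,n^{1/p}\le\Delta([-1,1]^n,\alpha_p)\le\Delta_n^{\unc}(\alpha_p)\le n^{1/p}.
\]
\item\label{C2} In Theorem~\ref{thm:cs}, our main result, we prove that $\beta_p\coloneqq\tan^2\frac{\pi}{2p}$ satisfies
\[
c\,n^{1/p}\Bigl(1+\frac{\log n}{p}\Bigr)^{-11}\le\Delta_n^{\csym}(\beta_p)\le n^{1/p}
\]
for all $n\ge1$ and $p\ge2$, where $c>0$ is an absolute constant.
\item\label{C3} In Theorem~\ref{thm:all} we prove that $\max\{1,an/e\}\le\Delta_n^{\all}(a)\le1+\sqrt2\,an$ for all $n\ge1$ and $a\in(0,1]$.
\end{enumerate}

Both $\alpha_p$ and $\beta_p$ run through $(0,1]$ as $p$ runs through $[2,\infty)$, so every coefficient is covered. The estimates are uniform in $p$ and can be inverted. Table~\ref{tab} shows the outcome.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
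\begin{tabular}{|l||c|c|c|}
\hline
 & unconditional & centrally symmetric & all bodies\\
\hline\hline
distortion $n^{1/p}$, $p\ge2$ fixed & $\alpha_p+o(1)$ & $\tan^2\frac{\pi}{2p}+o(1)$ & $\Theta(n^{1/p-1})$\\
\hline
distortion $n^{1/4}$ & $2-\sqrt3+o(1)$ & $3-2\sqrt2+o(1)$ & $\Theta(n^{-3/4})$\\
\hline
distortion $\delta>1$ fixed & $\Theta(1/\log n)$ & $\Theta(1/\log^2n)$ & $\Theta(1/n)$\\
\hline
\end{tabular}
\caption{The best symmetry coefficient that can be guaranteed for every body of a class in $\R^n$, as $n\to\infty$. See Corollary~\ref{cor:inverse}.}
\label{tab}
\end{table}

By \ref{C1}, the function $p\mapsto\alpha_p$ computed in \cite{NG} is the limiting trade-off curve of the cube. Up to a constant in the distortion, no Legendre function does better than $\norm{\cdot}_p^p$ there, and no unconditional body is harder. By \ref{C2}, the cube is not the hardest centrally symmetric body, even though it is extremal in John's theorem.

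The main new tool is a dynamical consequence of $\alpha(h)\ge a$. Averages of $h$ decrease along a ``random walk'' that steps forward at rate $1$ and backward at the \emph{negative} rate $-a$. The lower bound in \ref{C2} comes from a low-dimensional space of functions on which this evolution greatly increases the supremum norm.

Several other ingredients are borrowed. The constructions in \ref{C1} and \ref{C2} interpolate the given norm with a Euclidean one, using Calder\'on's product \cite{Cal} and the complex method for families \cite{CCRSW}. The resulting norms are $\theta$-Hilbertian in the sense of Pisier \cite{Pis}. Fantato and Ferenczi \cite{FF} obtain H\"older maps between the unit spheres of such spaces by reflecting across the Euclidean boundary and applying Harnack's inequality. Our Lemma~\ref{lem:arc} is an estimate of a related kind. Translation-invariant spaces of bounded functions with few Fourier coefficients were used by Bourgain \cite{Bou} to bound $K$-convexity constants from below. We reduce the number of coefficients by Maurey's sampling method \cite{Mau}; see also \cite{BS}.

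\subsection{Outline}

Section~\ref{sec:prelim} recalls what we need from \cite{NG} and records how the coefficient controls growth along rays. Section~\ref{sec:unc} proves \ref{C1}. Section~\ref{sec:cs} proves \ref{C2}, using a test function constructed in Appendix~\ref{sec:app}. Section~\ref{sec:all} proves \ref{C3} and ends with the corollary behind Table~\ref{tab}.

\subsection{Notation and Definitions}

We use the terminology of \cite{Roc}. A proper, closed, convex function $h:\R^n\to\R\cup\{\infty\}$ is \textit{Legendre} if it is essentially smooth and strictly convex on $\Int(\dom h)$. For a finite function this means differentiable and strictly convex. For $x,y\in\Int(\dom h)$ we put
\[
D_h(x,y)\coloneqq h(x)-h(y)-\langle\nabla h(y),x-y\rangle,
\]
and $\alpha(h)$ is the infimum of $D_h(x,y)/D_h(y,x)$ over all such pairs with $x\ne y$.

A \textit{convex body} is a compact convex set with non-empty interior. It is \textit{centrally symmetric} if $C=-C$, and \textit{unconditional} if it is invariant under all changes of signs of the coordinates. The Euclidean unit ball is $B$. John's theorem \cite{John} states that every convex body has an affine image between $B$ and $nB$, and that the minimal-volume ellipsoid $\mathcal E$ containing a centrally symmetric body $C$ satisfies $n^{-1/2}\mathcal E\subset C$. This ellipsoid is unique.

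Integrals over the unit circle $\T$ use normalized arc length, and $H^1,H^2$ are the Hardy spaces of the disc. A function on a finite abelian group is expanded in characters as $f=\sum_\chi\hat f(\chi)\chi$, and $\norm{\hat f}_1\coloneqq\sum_\chi|\hat f(\chi)|$.

\section{Preliminaries}\label{sec:prelim}

We first collect the results of Nilsson and Giselsson that will be used.

\begin{prp}[\cite{NG}]\label{prp:NG}
\mbox{}
\begin{enumerate}[label=(\roman*)]
\item The coefficient is unchanged by positive scaling, by adding an affine function, and by an invertible affine change of variables. A sum of finite Legendre functions with coefficients at least $a$ has coefficient at least $a$.
\item For $p\ge2$,
\begin{equation}\label{eq:alphap}
\frac1{\alpha_p}=\max_{u\in[0,1]}\frac{D_{|\cdot|^p}(-u,1)}{D_{|\cdot|^p}(1,-u)}
=\max_{u\in[0,1]}\frac{u^p+pu+p-1}{(p-1)u^p+pu^{p-1}+1}.
\end{equation}
For $p>2$ the maximizer lies in $(0,1)$ and satisfies
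\begin{equation}\label{eq:root}
(1+u^{p-1})^2=(p-1)^2u^{p-2}(1+u)^2 .
\end{equation}
\item $\alpha(\norm{\cdot}_p^p)=\alpha_p$ in every dimension, and $p\,\alpha_p\to1/2$ as $p\to\infty$.
\end{enumerate}
\end{prp}

Part (i) is \cite[Propositions 2.1 and 2.2]{NG}, part (ii) is \cite[Proposition 4.2 and Corollary 4.2]{NG}, and part (iii) is \cite[Corollary 5.1 and Theorem 4.2]{NG}. By \eqref{eq:alphap}, $\alpha_p$ is continuous in $p\in[2,\infty)$ and $\alpha_p\le1/(p-1)$.

By (i), $\Delta(C,a)$ is an affine invariant of $C$, and it is clearly nondecreasing in $a$. If $C=-C$, then $0\in z+\delta C$ implies $z\in\delta C$. In that case the inclusions in \eqref{eq:Delta} give
\begin{equation}\label{eq:centered}
C\subset\{h\le1\}\subset2\delta C .
\end{equation}

The next growth estimate is familiar from the engulfing literature \cite{FM}. We state it with subgradients, so that it also proves that the functions we construct are Legendre.

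\begin{lem}\label{lem:ray}
Let $a\in(0,1]$, and let $h$ be proper, closed, and convex with $\Omega\coloneqq\Int(\dom h)\ne\emptyset$. Suppose that
\begin{equation}\label{eq:sym}
h(x)-h(y)-\langle y^*,x-y\rangle\ge a\bigl(h(y)-h(x)-\langle x^*,y-x\rangle\bigr)
\end{equation}
for all $x,y\in\Omega$, $x^*\in\partial h(x)$, and $y^*\in\partial h(y)$.
\begin{enumerate}[label=(\roman*)]
\item Let $y\in\Omega$, $y^*\in\partial h(y)$, $v\ne0$, and $\phi(t)\coloneqq h(y+tv)-h(y)-t\langle y^*,v\rangle$. On $\{t>0\mid y+tv\in\Omega\}$, the function $t^{-1-a}\phi(t)$ is nondecreasing and $t^{-1-1/a}\phi(t)$ is nonincreasing.
\item If $h$ is Legendre, then $\dom h=\R^n$.
\item If $h$ is finite and $h(x)/\norm{x}_2\to\infty$ as $\norm{x}_2\to\infty$, then $h$ is Legendre and $\alpha(h)\ge a$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The function $\phi$ is locally Lipschitz. Wherever it is differentiable, \eqref{eq:sym} applied to $y$ and $y+tv$ in both orders gives
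\begin{equation}\label{eq:ray}
(1+a)\phi(t)\le t\phi'(t)\le(1+1/a)\phi(t).
\end{equation}
Both monotonicity claims follow.

(ii) If $\Omega\ne\R^n$, choose $v$ so that $y+v$ is a boundary point of $\Omega$. By (i) and \eqref{eq:ray}, $\phi'(t)$ stays bounded as $t\uparrow1$. Essential smoothness requires $\phi'(t)\to\infty$ \cite[Lemma 26.2]{Roc}, a contradiction.

(iii) By (i), $\phi(t)=o(t)$ as $t\downarrow0$. The directional derivative of $h$ at $y$ is thus linear, and $h$ is differentiable. If $h$ were affine on a segment $[y,y+v]$, then $\phi(1)=0$. By (i), $\phi$ would vanish on the whole ray, contradicting the growth assumption. So $h$ is strictly convex.
\end{proof}

\section{Unconditional Bodies}\label{sec:unc}

This section has two ingredients. Proposition~\ref{prp:hU} provides a large family of functions whose coefficient is exactly $\alpha_p$. Lemma~\ref{lem:growth} shows that an even function of one variable with this coefficient grows no faster than $|t|^p$. They give the upper and lower bounds of Theorem~\ref{thm:unc}, respectively.

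\begin{prp}\label{prp:hU}
Let $p\ge2$ and let $U\subset\R^n_{++}$ be non-empty, compact, and convex. Then
\[
h_U(x)\coloneqq\frac1p\min_{u\in U}\sum_{i=1}^n|x_i|^pu_i^{2-p}
\]
is a Legendre function, positively homogeneous of degree $p$, with $\alpha(h_U)=\alpha_p$.
\end{prp}
\begin{proof}
For $p=2$ the function is quadratic, so let $p>2$ and write $h=h_U$. The expression $|x_i|^pu_i^{2-p}$ is the square of the nonnegative perspective function $u_i|x_i/u_i|^{p/2}$, so it is jointly convex. Hence $h$ is convex. It is also finite, homogeneous of degree $p$, and positive away from the origin.

Let $u$ be a minimizer for $x$, and put $s_i\coloneqq|x_i|^pu_i^{1-p}$. Freezing $u$ gives a differentiable majorant of $h$ that touches it at $x$. Therefore $h$ is differentiable at $x$ with the same gradient, and
\begin{equation}\label{eq:factor}
x_i=\sgn(x_i)\,s_i^{1/p}u_i^{1-1/p},\qquad \partial_ih(x)=\sgn(x_i)\,s_i^{1-1/p}u_i^{1/p}.
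\end{equation}
Let $v$ be a minimizer for a second point $y$, and put $t_i\coloneqq|y_i|^pv_i^{1-p}$. First-order optimality of $u$ and $v$ gives
\begin{equation}\label{eq:opt}
\langle s,v\rangle\le\langle s,u\rangle=p\,h(x),\qquad\langle t,u\rangle\le\langle t,v\rangle=p\,h(y).
\end{equation}
We now exchange the factors. Let $k\coloneqq\frac1p\norm{\cdot}_p^p$ and
\[
\xi_i\coloneqq\sgn(x_i)(s_iv_i)^{1/p},\qquad\eta_i\coloneqq\sgn(y_i)(t_iu_i)^{1/p}.
\]
By \eqref{eq:factor}, $\langle\nabla h(y),x\rangle=\langle\nabla k(\eta),\xi\rangle$ and $\langle\nabla h(x),y\rangle=\langle\nabla k(\xi),\eta\rangle$. By \eqref{eq:opt}, the numbers $\varepsilon_x\coloneqq h(x)-k(\xi)$ and $\varepsilon_y\coloneqq h(y)-k(\eta)$ are nonnegative. Euler's identity gives $D_h(x,y)=h(x)+(p-1)h(y)-\langle\nabla h(y),x\rangle$, and likewise for $k$. Thus
\begin{align*}
D_h(x,y)&=D_k(\xi,\eta)+\varepsilon_x+(p-1)\varepsilon_y,\\
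D_h(y,x)&=D_k(\eta,\xi)+(p-1)\varepsilon_x+\varepsilon_y .
\end{align*}
Since $\alpha(k)=\alpha_p\le1/(p-1)$, we get $D_h(x,y)\ge\alpha_pD_h(y,x)$. By Lemma~\ref{lem:ray}(iii), $h$ is Legendre with $\alpha(h)\ge\alpha_p$. Equality holds because $h$ is a multiple of $|\cdot|^p$ on each line through the origin.
\end{proof}

Lemma~\ref{lem:ray} bounds the growth exponent of a function with coefficient $\alpha_p$ by $1+1/\alpha_p$, which is about $2p$. For even functions, the extremal pair in \eqref{eq:alphap} gives the correct exponent.

\begin{lem}\label{lem:growth}
Let $p\ge2$ and let $\phi:\R\to\R$ be an even Legendre function with $\alpha(\phi)\ge\alpha_p$. Then $\phi'(t)\le(e^3t/s)^{p-1}\phi'(s)$ whenever $0<s\le t$.
\end{lem}
\begin{proof}
We first show that \eqref{eq:alphap} has a maximizer $u\in(e^{-3},1)$. For $p=2$ every $u$ is a maximizer. For $p>2$, write $u=e^{-2r}$, so that \eqref{eq:root} becomes $\cosh((p-1)r)/(p-1)=\cosh r$. If $r\ge3/2$, then $r\tanh r>1$, and $\lambda\mapsto\cosh(\lambda r)/\lambda$ is strictly increasing on $[1,\infty)$. This is incompatible with the equation, so $r<3/2$.

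Put $K\coloneqq1/\alpha_p$. Since $\phi$ is even, the inequality $D_\phi(-ut,t)\le KD_\phi(t,-ut)$ can be rearranged as
\begin{equation}\label{eq:delay}
\phi'(t)\le K\phi'(ut)+\frac{K+1}{1+u}\int_u^1\phi'(\rho t)\,d\rho\qquad(t>0).
\end{equation}
By the choice of $u$, equality holds in \eqref{eq:delay} when $\phi'(t)$ is replaced by $t^{p-1}$.

Let $M>\phi'(s)/(us)^{p-1}$. Since $\phi'$ is increasing, $\phi'(t)<Mt^{p-1}$ on $[us,s]$. If this inequality failed at a later point, continuity would give a first $t>s$ with $\phi'(t)=Mt^{p-1}$. At that $t$, the right-hand side of \eqref{eq:delay} is strictly less than $Mt^{p-1}$, a contradiction. Letting $M$ decrease to $\phi'(s)/(us)^{p-1}$ completes the proof.
\end{proof}

\begin{thm}\label{thm:unc}
For all $n\ge1$ and $p\ge2$,
\[
\tfrac1{81}\,n^{1/p}\le\Delta([-1,1]^n,\alpha_p)\le\Delta_n^{\unc}(\alpha_p)\le n^{1/p}.
\]
\end{thm}
\begin{proof}
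\textit{Upper bound.} Let $C$ be unconditional. By uniqueness, its minimal-volume ellipsoid is unconditional too. After a diagonal change of variables, $n^{-1/2}B\subset C\subset B$. Fix $\varepsilon\in(0,1)$ and $u^0\in C\cap\R^n_{++}$, and let
\[
U\coloneqq(1-\varepsilon)(C\cap\R^n_+)+\varepsilon u^0\subset C .
\]
For $x\in C$, the choice $u_i=(1-\varepsilon)|x_i|+\varepsilon u_i^0$ gives $p\,h_U(x)\le(1-\varepsilon)^{2-p}\norm{x}_2^2\le(1-\varepsilon)^{-p}$.

Conversely, suppose that $p\,h_U(x)\le1$, with minimizer $u$. The vector with entries $b_i\coloneqq|x_i|^{p/2}u_i^{1-p/2}$ lies in $B$, so $b/\sqrt n\in C$. By the arithmetic--geometric mean inequality,
\[
n^{-1/p}|x_i|=u_i^{1-2/p}\Bigl(\frac{b_i}{\sqrt n}\Bigr)^{2/p}\le\Bigl(1-\frac2p\Bigr)u_i+\frac2p\,\frac{b_i}{\sqrt n}.
\]
Since $C$ is convex and unconditional, $x\in n^{1/p}C$. We have shown that $(1-\varepsilon)C\subset\{p\,h_U\le1\}\subset n^{1/p}C$. Apply Proposition~\ref{prp:hU}, rescale, and let $\varepsilon\downarrow0$.

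\textit{Lower bound.} Let $C=[-1,1]^n$, and let $h$ satisfy \eqref{eq:centered} with $\alpha(h)\ge\alpha_p$. By Lemma~\ref{lem:ray}(ii), $h$ is finite. Averaging over all signed permutations of the coordinates preserves \eqref{eq:centered} and the bound on the coefficient. We may therefore assume that $h$ is invariant under them.

The function $\phi(t)\coloneqq h(t,\frac12,\dots,\frac12)$ satisfies the assumptions of Lemma~\ref{lem:growth}. Let $\mathbf 1\coloneqq(1,\dots,1)$. All partial derivatives of $h$ agree at $\frac12\mathbf 1$, so convexity gives
\[
\tfrac n2\,\phi'(\tfrac12)=\langle\nabla h(\tfrac12\mathbf 1),\tfrac12\mathbf 1\rangle\le h(\mathbf 1)-h(\tfrac12\mathbf 1)\le1-\phi(\tfrac12).
\]
Let $t\coloneqq n^{1/p}/(2e^3)$. If $t>\frac12$, then
\[
\phi(t)-\phi(\tfrac12)\le t\phi'(t)\le t(2e^3t)^{p-1}\phi'(\tfrac12)=\frac{n}{2e^3}\,\phi'(\tfrac12)\le1-\phi(\tfrac12).
\]
Thus $\phi(t)\le1$, and \eqref{eq:centered} gives $t\le2\delta$. The same bound is trivial if $t\le\frac12$. Since $4e^3<81$, the result follows.
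\end{proof}

\section{Centrally Symmetric Bodies}\label{sec:cs}

The proof of Proposition~\ref{prp:hU} works one coordinate at a time, which is impossible for a general norm. We proceed in three steps, with $\theta=2/p$ as the parameter.
\begin{enumerate}[label={\bfseries R\arabic*}]
\item Interpolation with a Euclidean norm gives the coefficient $\tan^2(\pi\theta/4)$ at distortion $n^{\theta/2}$.
\item A bounded function with controlled Fourier coefficients that grows under a signed random walk gives a lower bound on the distortion.
\item For a suitable function, these two bounds agree up to a logarithmic factor.
\end{enumerate}

\subsection*{Interpolation with a Euclidean Norm (R1)}

Fix $\theta\in(0,1)$ and an arc $I\subset\T$ of measure $\theta$. We will write the two Bregman distances between a pair of points as integrals over $\T$ whose integrands agree on $I$. The following lemma limits the contribution of the remaining arc.

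\begin{lem}\label{lem:arc}
Let $\Phi\in H^1$ satisfy $\re\Phi\ge0$ almost everywhere on $\T$ and $\im\Phi=0$ almost everywhere on $I$. Then
\[
\int_{\T\setminus I}\re\Phi\le\cos\frac{\pi\theta}2\int_\T\re\Phi .
\]
\end{lem}
\begin{proof}
The function $\re\Phi$ is the Poisson integral of its boundary values. Unless it vanishes identically, in which case we are done, it is positive in the disc. Let $\sigma$ be the holomorphic function whose real part is the Poisson integral of the indicator of $I$, with $\sigma(0)=\theta$. Put $\omega\coloneqq\cos(\pi\sigma/2)$. Since $0<\re\sigma<1$, we have $\re\omega>0$ in the disc. Almost everywhere on $\T\setminus I$, the value of $\sigma$ is imaginary, so $\omega$ is real and $\omega\ge1$.

Consider the bounded harmonic function $\arg\omega+\arg\Phi$, with both arguments in $(-\pi/2,\pi/2)$. The first term has boundary value zero almost everywhere on $\T\setminus I$. The second has boundary value zero almost everywhere on $I$, because a nonzero $H^1$ function has nonzero boundary values almost everywhere. The sum is therefore bounded by $\pi/2$ in absolute value on the boundary, and hence in the disc. Thus $\re(\omega\Phi)\ge0$ in the disc. By Fatou's lemma and the mean value property,
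\[
\int_{\T\setminus I}\re\Phi\le\int_\T\re(\omega\Phi)\le\omega(0)\re\Phi(0)=\cos\frac{\pi\theta}2\int_\T\re\Phi.\qedhere
\]
\end{proof}

\begin{prp}\label{prp:interp}
Let $\norm{\cdot}$ be a norm on $\R^n$ with $\norm{x}_2\le\norm{x}\le d\norm{x}_2$ for all $x$. Then there is a Legendre function $h$, positively homogeneous of degree $2$, such that
\[
\alpha(h)\ge\tan^2\frac{\pi\theta}4\qquad\text{and}\qquad d^{-2\theta}\norm{x}^2\le h(x)\le\norm{x}^2\quad\text{for all }x\in\R^n .
\]
\end{prp}
\begin{proof}
The formula $\norm{u}_\CC^2\coloneqq\frac1\pi\int_0^{2\pi}\norm{\re(e^{is}u)}^2\,ds$ defines a complex norm on $\CC^n$. It extends $\norm{\cdot}$ and satisfies $\norm{u}_2\le\norm{u}_\CC\le d\norm{u}_2$. Let $Q_\zeta(u)\coloneqq\norm{u}_2^2$ for $\zeta\in I$, and $Q_\zeta(u)\coloneqq\norm{u}_\CC^2$ for $\zeta\in\T\setminus I$. Define
\[
\mathcal Q(F)\coloneqq\int_\T Q_\zeta(F(\zeta)),\qquad h(x)\coloneqq\min\{\mathcal Q(F)\mid F\in H^2(\CC^n),\ F(0)=x\}.
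\]
The minimum is attained, since $\mathcal Q$ is the square of an equivalent norm on $L^2(\T;\CC^n)$. The function $h$ is convex and homogeneous of degree $2$. The constant function $F=x$ gives $h(x)\le\norm{x}^2$. If $F$ is admissible for $x\ne0$, then Jensen's inequality for $H^2$ functions, applied after composing $F$ with a norming functional of $x$, gives
\[
\log\norm{x}^2\le\int_\T\log\norm{F}_\CC^2\le2\theta\log d+\int_\T\log Q_\zeta(F)\le2\theta\log d+\log\mathcal Q(F).
\]
This proves the bounds on $h$. By Lemma~\ref{lem:ray}(iii), it remains to verify \eqref{eq:sym}.

Write $u\cdot v\coloneqq\sum_iu_iv_i$, and regard $L^2(\T;\CC^n)$ as a real Hilbert space with inner product $\re\int_\T\overline U\cdot F$. Let $V$ be the closed real subspace of those $F\in H^2(\CC^n)$ with $F(0)\in\R^n$. Take $x^*\in\partial h(x)$ and a minimizer $F_x$ for $x$. Then $F_x$ minimizes $\mathcal Q(F)-\langle x^*,F(0)\rangle$ over $V$. Since $\mathcal Q$ is continuous, the subdifferential sum rule provides $U_x\in\partial\mathcal Q(F_x)$ such that
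\begin{equation}\label{eq:dual}
\re\int_\T\overline{U_x}\cdot F=\langle x^*,F(0)\rangle\qquad\text{for all }F\in V.
\end{equation}
Taking $F(\zeta)=\zeta^kv$ with $k\ge1$ and $v\in\CC^n$ shows that $\overline{U_x}\in H^2(\CC^n)$. Moreover, $U_x(\zeta)\in\partial Q_\zeta(F_x(\zeta))$ for almost every $\zeta$. This follows from the subgradient inequality for $\mathcal Q$ by replacing $F_x$, on an arbitrary measurable set, by a constant from a countable dense subset of $\CC^n$.

Choose $F_y$ and $U_y$ in the same way for $y$ and $y^*\in\partial h(y)$. The functions
\begin{align*}
d_1&\coloneqq Q_\zeta(F_x)-Q_\zeta(F_y)-\re\bigl(\overline{U_y}\cdot(F_x-F_y)\bigr),\\
d_2&\coloneqq Q_\zeta(F_y)-Q_\zeta(F_x)-\re\bigl(\overline{U_x}\cdot(F_y-F_x)\bigr)
\end{align*}
are nonnegative almost everywhere. By \eqref{eq:dual}, inequality \eqref{eq:sym} reads $\int_\T d_1\ge a\int_\T d_2$.

The function $\Phi\coloneqq(\overline{U_x}-\overline{U_y})\cdot(F_x-F_y)$ lies in $H^1$, and $\re\Phi=d_1+d_2$. On $I$ we have $U_x=2F_x$ and $U_y=2F_y$, so $\Phi$ is real and $d_1=d_2$ there. Lemma~\ref{lem:arc} yields
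\[
\int_\T(d_2-d_1)\le\int_{\T\setminus I}(d_1+d_2)\le\cos\frac{\pi\theta}2\int_\T(d_1+d_2).
\]
This is \eqref{eq:sym} with $a=(1-\cos\frac{\pi\theta}2)/(1+\cos\frac{\pi\theta}2)=\tan^2\frac{\pi\theta}4$.
\end{proof}

\subsection*{A Random Walk with a Negative Rate (R2)}

Fix $a\in(0,1]$ and positive integers $m,N$. Let $G\coloneqq(\Z/2m\Z)^N$, with standard generators $e_1,\dots,e_N$. For scalar or vector-valued functions on $G$, define
\begin{equation}\label{eq:A}
AF(g)\coloneqq\sum_{i=1}^N\Bigl[\bigl(F(g+e_i)-F(g)\bigr)-a\bigl(F(g-e_i)-F(g)\bigr)\Bigr].
\end{equation}
For $a=0$, the operator $e^{tA}$ would be an average of translations, and the next lemma would be Jensen's inequality. For $a>0$, the values of $e^{tA}F$ can leave the convex hull of the values of $F$.

\begin{lem}\label{lem:walk}
Let $h$ be a Legendre function on $\R^n$ with $\alpha(h)\ge a$, and let $F:G\to\R^n$. Then $t\mapsto\sum_{g\in G}h(e^{tA}F(g))$ is nonincreasing.
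\end{lem}
\begin{proof}
By Lemma~\ref{lem:ray}(ii), $h$ is finite and differentiable. Write $F_t\coloneqq e^{tA}F$. In the identity
\[
\langle\nabla h(F_t(g)),F_t(g\pm e_i)-F_t(g)\rangle=h(F_t(g\pm e_i))-h(F_t(g))-D_h(F_t(g\pm e_i),F_t(g)),
\]
the values of $h$ cancel upon summing over $g$. After shifting $g$ in the backward terms, we obtain
\[
\frac d{dt}\sum_gh(F_t(g))=-\sum_{i,g}\Bigl[D_h(F_t(g+e_i),F_t(g))-aD_h(F_t(g),F_t(g+e_i))\Bigr]\le0.\qedhere
\]
\end{proof}

We use this to build a convex body from a single scalar function. Its dimension is governed by $\norm{\hat f}_1$ and depends only logarithmically on $|G|$.

\begin{prp}\label{prp:body}
Let $f:G\to\R$ satisfy $\norm{f}_\infty\le\frac12$ and $0<\norm{\hat f}_1\le W$. If $n\ge2\lceil8W^2\log(4|G|)\rceil$, then
\[
2\Delta_n^{\csym}(a)\ge|e^{tA}f(0)|-\tfrac12\qquad\text{for every }t\ge0 .
\]
\end{prp}
\begin{proof}
Fix $t\ge0$. Each character $\chi$ is an eigenfunction of $A$, and its eigenvalue has real part $(1-a)\sum_i(\re\chi(e_i)-1)\le0$. Hence $\norm{e^{tA}\chi}_\infty\le1$. Draw $\chi$ with probability $|\hat f(\chi)|/\norm{\hat f}_1$, and put
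\[
Z\coloneqq\norm{\hat f}_1\re\biggl(\frac{\hat f(\chi)}{|\hat f(\chi)|}\,\chi\biggr).
\]
This random function has mean $f$. Since $A$ has real coefficients, both $Z$ and $e^{tA}Z$ are bounded by $W$.

Let $\tilde f$ be the average of $r\coloneqq\lceil8W^2\log(4|G|)\rceil$ independent copies of $Z$. Consider the $|G|+1$ random variables $\tilde f(g)$, $g\in G$, and $e^{tA}\tilde f(0)$. By Hoeffding's inequality, each deviates from its mean by more than $\frac12$ with probability at most $2e^{-r/(8W^2)}\le1/(2|G|)$. Since $|G|\ge2$, some outcome satisfies
\[
\norm{\tilde f}_\infty\le1,\qquad|e^{tA}\tilde f(0)|\ge|e^{tA}f(0)|-\tfrac12 .
\]
Let $E$ be the real span of the real and imaginary parts of the sampled characters. It is translation invariant, contains $\tilde f$, and has dimension at most $2r\le n$. Identify $\R^n$ with $E\times\R^{n-\dim E}$ and set
\[
C\coloneqq\{u\in E\mid\norm{u}_\infty\le1\}\times[-1,1]^{n-\dim E}.
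\]
Suppose that $h$ satisfies \eqref{eq:centered} and $\alpha(h)\ge a$. The map $F(g)\coloneqq(\tilde f(\cdot+g),0)$ takes values in $C$, so $h(F(g))\le1$ for all $g$. By Lemma~\ref{lem:walk}, $h(e^{tA}F(g))\le1$ for at least one $g$. Since $e^{tA}F(g)=((e^{tA}\tilde f)(\cdot+g),0)$, it follows from \eqref{eq:centered} that $\norm{e^{tA}\tilde f}_\infty\le2\delta$.
\end{proof}

\subsection*{The Sharp Exponent (R3)}

It remains to choose $f$. The following proposition is proved in Appendix~\ref{sec:app}.

\begin{prp}\label{prp:test}
Let $\theta\in(0,1]$, $a=\tan^2(\pi\theta/4)$, and $L\ge2/\theta$. Put $M\coloneqq\lceil10^4L^5\rceil$, $m\coloneqq M^2$, and $N\coloneqq M^3$. Then there are a nonzero function $f:G\to\R$ and a time $t\ge0$ such that
\[
\norm{f}_\infty\le\frac12,\qquad\norm{\hat f}_1\le e^L,\qquad|e^{tA}f(0)|\ge\frac{e^{\theta L}}{200\,\theta L}-1 .
\]
\end{prp}

\begin{thm}\label{thm:cs}
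There is an absolute constant $c>0$ such that, for all $n\ge1$ and $p\ge2$,
\[
c\,n^{1/p}\Bigl(1+\frac{\log n}p\Bigr)^{-11}\le\Delta_n^{\csym}\Bigl(\tan^2\frac\pi{2p}\Bigr)\le n^{1/p}.
\]
\end{thm}
\begin{proof}
Put $\theta\coloneqq2/p$. For $p=2$ the upper bound is John's theorem. For $p>2$, John's theorem lets us assume that $n^{-1/2}B\subset C\subset B$. Proposition~\ref{prp:interp}, applied with $d=\sqrt n$ to the norm whose unit ball is $C$, gives $C\subset\{h\le1\}\subset n^{1/p}C$ with $\alpha(h)\ge\beta_p$.

For the lower bound, write $\Delta\coloneqq\Delta_n^{\csym}(\beta_p)\ge1$ and $b\coloneqq1+(\log n)/p$. We may assume that $n\ge3$. The group in Proposition~\ref{prp:test} satisfies $\log(4|G|)\le M^4$. Hence there is an absolute constant $C_0\ge1$ with
\begin{equation}\label{eq:dim}
2\lceil8e^{2L}\log(4|G|)\rceil\le C_0L^{20}e^{2L}\qquad\text{for all }L\ge2 .
\end{equation}
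Define $L\in\R$ by $e^{2L}=n/(C_0\log^{20}n)$, and put $\ell\coloneqq\theta L$. Then $L\le\frac12\log n$ and $\ell\le b$. Since $(\log n)^{1/p}\le(pb)^{1/p}\le2\sqrt b$,
\begin{equation}\label{eq:ell}
e^\ell=\frac{n^{1/p}}{C_0^{1/p}(\log n)^{20/p}}\ge\frac{n^{1/p}}{2^{20}C_0\,b^{10}}.
\end{equation}
If $\ell<2$, then $\Delta\ge1\ge e^{\ell-2}$. If $\ell\ge2$, then Proposition~\ref{prp:test} applies, and by \eqref{eq:dim} so does Proposition~\ref{prp:body} with $W=e^L$. Together they give
\[
4\Delta\ge2\Delta+\frac32\ge\frac{e^\ell}{200\,\ell}\ge\frac{e^\ell}{200\,b}.
\]
In both cases the result follows from \eqref{eq:ell}.
\end{proof}

\begin{rem}
We have not optimized the power $11$, and we do not know whether a logarithmic factor is needed at all. This factor depends only on the distortion $n^{1/p}$. In particular, the two bounds agree up to a constant when $p$ is proportional to $\log n$.
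\end{rem}

\section{General Convex Bodies}\label{sec:all}

Without central symmetry there is a stronger obstruction, since a positive coefficient keeps the minimizer of $h$ away from the ends of every chord through it in a sublevel set. The matching construction is a Moreau envelope. Its analysis needs the following lemma, which improves the bound $\kappa_1/\kappa_2$ of \cite[Theorem 2]{Kin}. The piecewise quadratics in \cite[Remark 3.1]{NG} show that the lemma is sharp.

\begin{lem}\label{lem:cond}
Let $0<\kappa_1\le\kappa_2$ and $h:\R^n\to\R$. If $h-\kappa_1\norm{\cdot}_2^2$ and $\kappa_2\norm{\cdot}_2^2-h$ are convex, then $h$ is Legendre and $\alpha(h)\ge\sqrt{\kappa_1/\kappa_2}$.
\end{lem}
\begin{proof}
The function $h$ is strongly convex with Lipschitz gradient, and hence Legendre. For $x\ne y$ let $\phi(r)\coloneqq h(y+r(x-y))/\norm{x-y}_2^2$, so that $2\kappa_1\le\phi''\le2\kappa_2$ almost everywhere. For $a\in(0,1]$, splitting the integral at $r=1/(1+a)$ gives
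\[
\frac{D_h(x,y)-aD_h(y,x)}{\norm{x-y}_2^2}=\int_0^1(1-r-ar)\phi''(r)\,dr\ge\frac{\kappa_1-a^2\kappa_2}{1+a}.
\]
Take $a=\sqrt{\kappa_1/\kappa_2}$.
\end{proof}

\begin{thm}\label{thm:all}
For all $n\ge1$ and $a\in(0,1]$,
\[
\max\{1,an/e\}\le\Delta_n^{\all}(a)\le1+\sqrt2\,an .
\]
The lower bound holds for every simplex.
\end{thm}
\begin{proof}
\textit{Upper bound.} We may assume that $B\subset C\subset nB$. Then $\Delta(C,a)\le n$, which settles the case $a\ge1/\sqrt2$. Otherwise, put $t\coloneqq an/\sqrt{1-a^2}\le\sqrt2\,an$. Let $\gamma$ be the gauge of $C$, so that $\norm{x}_2/n\le\gamma(x)\le\norm{x}_2$, and define
\[
h(x)\coloneqq\min_{y\in\R^n}\Bigl\{\gamma(y)^2+\frac1t\norm{x-y}_2^2\Bigr\}+\frac t{n^2}\norm{x}_2^2 .
\]
The first term is convex, and subtracting it from $\norm{x}_2^2/t$ leaves a supremum of affine functions. Lemma~\ref{lem:cond} thus applies with $\kappa_1=t/n^2$ and $\kappa_2=t/n^2+1/t$. It gives $\alpha(h)\ge t/\sqrt{t^2+n^2}=a$.

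Taking $y=x$ shows that $h\le(1+t)\gamma^2$. From $\gamma(x)\le\gamma(y)+\norm{x-y}_2$ and the Cauchy--Schwarz inequality we get $\gamma^2\le(1+t)h$. Therefore $C\subset\{h/(1+t)\le1\}\subset(1+t)C$.

\textit{Lower bound.} Let $C$ be a simplex with vertices $v_0,\dots,v_n$. Suppose that $\alpha(h)\ge a$ and $C\subset\Sigma\subset z+\delta C$, where $\Sigma\coloneqq\{h\le1\}$. The function $h$ is finite, and it has a minimizer $x_0$ with $h(x_0)<1$. Replacing $h$ by $(h-h(x_0))/(1-h(x_0))$, we may assume that $h(x_0)=0$.

Consider a chord of $\Sigma$ through $x_0$, with endpoints $y$ and $y+R(x_0-y)$. We claim that $R\le e/a$. Put $s\coloneqq\langle\nabla h(y),y-x_0\rangle$ and
\[
\phi(t)\coloneqq D_h(y+t(x_0-y),y)=h(y+t(x_0-y))-1+st .
\]
We have $s-1=D_h(x_0,y)\ge aD_h(y,x_0)=a$. Let $\rho\coloneqq(1+a)^{-1/a}\ge1/e$. Since $h\ge0$ and $\phi(R)=sR$, Lemma~\ref{lem:ray}(i) gives
\[
s\rho R-1\le\phi(\rho R)\le\rho^{1+a}sR=\frac{s\rho R}{1+a}.
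\]
Hence $1\ge s\rho Ra/(1+a)\ge aR/e$, as claimed.

Let $b$ be an affine function that is nonnegative on $\Sigma$. Every $x\in\Sigma$ can be written as $y+t(x_0-y)$ on such a chord, with $1\le t\le R$. Consequently,
\[
b(x)=t\,b(x_0)-(t-1)b(y)\le\frac ea\,b(x_0).
\]
Apply this to the barycentric coordinates $b_0,\dots,b_n$ of $z+\delta C$. They sum to one, and $b_i(v_i)-b_i(v_0)=1/\delta$ for $i\ge1$. Thus
\[
1+\frac n\delta=\sum_{i=0}^nb_i(v_i)\le\frac ea\sum_{i=0}^nb_i(x_0)=\frac ea,
\]
and $\delta\ge an/e$.
\end{proof}

Finally, we invert the three theorems. For $\delta>1$ and $\bullet\in\{\unc,\csym,\all\}$, let
\[
a_n^\bullet(\delta)\coloneqq\sup\{a\in(0,1]\mid\Delta_n^\bullet(a)\le\delta\}.
\]

\begin{cor}\label{cor:inverse}
\mbox{}
\begin{enumerate}[label=(\roman*)]
\item Let $1<\delta_n\le\sqrt n$ with $\delta_n\to\infty$, and put $p_n\coloneqq\log n/\log\delta_n$. Then
\[
a_n^{\unc}(\delta_n)\sim\alpha_{p_n}\qquad\text{and}\qquad a_n^{\csym}(\delta_n)\sim\tan^2\Bigl(\frac{\pi\log\delta_n}{2\log n}\Bigr).
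\]
\item For fixed $\delta>1$, $a_n^{\unc}(\delta)=\Theta(1/\log n)$ and $a_n^{\csym}(\delta)=\Theta(1/\log^2n)$ as $n\to\infty$.
\item For $1<\delta\le n$, we have $(\delta-1)/(\sqrt2\,n)\le a_n^{\all}(\delta)\le e\delta/n$.
\end{enumerate}
\end{cor}
\begin{proof}
Both $p\,\alpha_p$ and $p^2\beta_p$ are positive and continuous on $[2,\infty)$, with positive finite limits at infinity. We prove (i) and (ii) for centrally symmetric bodies. The unconditional case is the same, with $\alpha_p$ and Theorem~\ref{thm:unc} in place of $\beta_p$ and Theorem~\ref{thm:cs}.

(i) The upper bound in Theorem~\ref{thm:cs} gives $a_n^{\csym}(\delta_n)\ge\beta_{p_n}$. Fix $\varepsilon>0$ and let $q_n\coloneqq\max\{2,p_n/(1+\varepsilon)\}$. If $n$ is large and $q_n>2$, then
\[
\Delta_n^{\csym}(\beta_{q_n})\ge c\,\delta_n^{1+\varepsilon}\bigl(1+(1+\varepsilon)\log\delta_n\bigr)^{-11}>\delta_n ,
\]
so $a_n^{\csym}(\delta_n)\le\beta_{q_n}$. This also holds if $q_n=2$, because $\beta_2=1$. By the first sentence of the proof, $\sup_n\beta_{q_n}/\beta_{p_n}\to1$ as $\varepsilon\downarrow0$.

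(ii) Choose $\Lambda>\delta$ with $c\Lambda(1+\log\Lambda)^{-11}>\delta$. For $n\ge\Lambda^2$, Theorem~\ref{thm:cs} gives
\[
\beta_{\log n/\log\delta}\le a_n^{\csym}(\delta)\le\beta_{\log n/\log\Lambda},
\]
and both sides are of order $1/\log^2n$.

(iii) This follows directly from Theorem~\ref{thm:all}.
\end{proof}

\appendix
\section{Construction of the Test Function}\label{sec:app}

Here we prove Proposition~\ref{prp:test}. The function $f$ is a contour integral of product kernels that are bounded throughout a strip and positive definite on its right edge. At the origin, the walk multiplies each kernel by approximately $e^{-\tau(w-a/w)}$, where $w$ is the parameter of the kernel. The growth rate is determined by the zero $w=\sqrt a$ of this exponent.

\begin{proof}[Proof of Proposition~\ref{prp:test}]
Put $\ell\coloneqq\theta L$, so that $2\le\ell\le L$. Let $w=w(z)\coloneqq\tan(\pi z/4)$. Writing $\pi z/4=x+iy$, we have
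\[
\re w=\frac{\sin x\cos x}{\cos^2x+\sinh^2y},\qquad|w|^2=\frac{\sin^2x+\sinh^2y}{\cos^2x+\sinh^2y}.
\]
Thus $\re w>0$ for $0<\re z\le1$. Moreover, $w$ is imaginary on $\re z=0$, satisfies $\sqrt a\le|w|\le1$ on $\re z=\theta$, and satisfies $|w|=1$ on $\re z=1$.

For $\sigma\in[0,1]$ and a bounded continuous function $\psi$ on the line $\re z=\sigma$, oriented upwards, define
\[
J_\sigma[\psi]\coloneqq\frac1{2\pi i}\int_{\re z=\sigma}\psi(z)\,\frac{\theta e^{Lz}}{(z+\theta)^2}\,dz .
\]
Integrating the absolute value gives
\begin{equation}\label{eq:J}
|J_\sigma[\psi]|\le\frac{\theta\,e^{\sigma L}}{2(\sigma+\theta)}\sup_{\re z=\sigma}|\psi(z)| .
\end{equation}

\textit{Step 1: the function and its norms.} For $0<\re z\le1$, define $k_z$ on $\Z/2m\Z$ by
\[
k_z(j)\coloneqq\Bigl(1-\frac jm\Bigr)e^{-jw/M},\qquad k_z(-j)\coloneqq\Bigl(1-\frac jm\Bigr)e^{-j/(Mw)}\qquad(0\le j\le m).
\]
Let $K_z(g)\coloneqq\prod_{i=1}^Nk_z(g_i)$. This is holomorphic in $z$, satisfies $|K_z|\le1$, and obeys $K_{\bar z}=\overline{K_z}$. Therefore
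\[
f(g)\coloneqq J_\sigma[z\mapsto K_z(g)]
\]
is real and, by Cauchy's theorem, independent of $\sigma\in(0,1]$. It is nonzero, since $f(0)=J_\sigma[1]=\ell e^{-\ell}$ by the residue theorem. Letting $\sigma\downarrow0$ in \eqref{eq:J} shows that $\norm{f}_\infty\le\frac12$.

If $\re z=1$, then $1/w=\bar w$. In that case $k_z(j)$ is the product of the $j$th Fourier coefficients of a Fej\'er kernel and of a Poisson kernel. Their convolution is nonnegative, so $\sum_{|j|<m}k_z(j)e^{-ij\xi}\ge0$ for all $\xi\in\R$. Hence $K_z$ has nonnegative Fourier coefficients on $G$, and their sum is $K_z(0)=1$. Taking $\sigma=1$ and estimating as in \eqref{eq:J} gives $\norm{\hat f}_1\le e^L$.

\textit{Step 2: growth in a scalar model.} Let $\mu(z)\coloneqq w-a/w$. On $\re z=\theta$,
\begin{equation}\label{eq:mu}
\re\mu=\bigl(1-a/|w|^2\bigr)\re w\ge0,\qquad|\mu|\le2 .
\end{equation}
For $\tau\ge0$ put $v(\tau)\coloneqq J_\theta[e^{-\tau\mu}]$. By \eqref{eq:J}, $|v(\tau)|\le e^\ell/4$. We claim that, with $T\coloneqq2L^2$,
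\begin{equation}\label{eq:v}
\max_{0\le\tau\le T}|v(\tau)|\ge\frac{e^\ell}{100\,\ell}-1 .
\end{equation}
On the real interval $[\theta/2,\theta]$ we have $0<w\le1$ and $\sqrt a/w\le2/(1-\tan^2(\pi\theta/8))\le1+\sqrt2$. On this interval, therefore,
\[
\mu'=\frac\pi4\Bigl(1+a+w^2+\frac a{w^2}\Bigr)\in\Bigl[\frac\pi4,\frac{9\pi}4\Bigr].
\]
Let $z_0\coloneqq\theta-1/L\in[\theta/2,\theta)$, $w_0\coloneqq w(z_0)$, and $\lambda\coloneqq-\mu(z_0)$. Since $\mu(\theta)=0$,
\[
\lambda\ge\frac\pi{4L}\qquad\text{and}\qquad\frac\lambda{\mu'(z_0)}\ge\frac1{9L}.
\]
Consider
\[
R(z)\coloneqq\frac\lambda{\lambda+\mu(z)}=\frac{\lambda w}{(w-w_0)(w+a/w_0)}.
\]
Its only pole in the strip $0\le\re z\le\theta$ is the simple pole $z_0$. It is bounded there as $|\im z|\to\infty$, since $w\to\pm i$. On $\re z=0$ we have $|R|\le1$, because $R(0)=0$ and $\mu$ is imaginary at the other points. Fubini's theorem, the residue theorem, and \eqref{eq:J} give
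\begin{align*}
\int_0^\infty\lambda e^{-\lambda\tau}v(\tau)\,d\tau=J_\theta[R]
&=\frac\lambda{\mu'(z_0)}\,\frac{\theta e^{Lz_0}}{(z_0+\theta)^2}+J_0[R]\\
&\ge\frac1{9L}\cdot\frac{e^{\ell-1}}{4\theta}-\frac12\ \ge\ \frac{e^\ell}{100\,\ell}-\frac12 .
\end{align*}
All terms here are real by conjugation symmetry. Since $\lambda T\ge\ell$, the part of the integral over $\tau>T$ is at most $e^{-\lambda T}e^\ell/4\le\frac14$ in absolute value. The weight $\lambda e^{-\lambda\tau}$ has total mass one, so \eqref{eq:v} follows.

\textit{Step 3: comparison with the walk.} Let $\tau\in[0,T]$ attain the maximum in \eqref{eq:v}, and put $t\coloneqq\tau/M^2\le\frac12$. Let $A_1$ be the operator \eqref{eq:A} on a single copy of $\Z/2m\Z$, and let $\psi(z)\coloneqq e^{tA_1}k_z(0)$. Since $e^{tA}$ is the $N$-fold tensor power of $e^{tA_1}$,
\[
e^{tA}f(0)=J_\theta[\psi^N].
\]
Fix $z$ with $\re z=\theta$. We use the inequality $|e^{-s}-1+s|\le|s|^2/2$, valid for $\re s\ge0$. Together with $a\le|w|^2\le1$, it gives
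\[
\Bigl|A_1k_z(0)+\frac\mu M\Bigr|\le\frac{1+a}m+\frac{|w|^2+a/|w|^2}{2M^2}\le\frac3{M^2}.
\]
The operator $A_1$ has norm at most $1+(1-a)+a=2$ with respect to the supremum norm. Hence
\[
|\psi-1-tA_1k_z(0)|\le e^{2t}-1-2t\le4t^2 .
\]
Since $Nt=M\tau$ and $Nt^2=\tau^2/M$, these two estimates yield
\[
|N(\psi-1)+\tau\mu|\le\frac{3\tau+4\tau^2}M\le\frac{7T^2}M\le1 .
\]
By \eqref{eq:mu}, it follows that $|\psi-1|\le3T/N\le\frac12$. The principal logarithm then satisfies $N|\log\psi-(\psi-1)|\le N|\psi-1|^2\le T^2/M$, and so
\[
|N\log\psi+\tau\mu|\le\frac{8T^2}M\le\frac{32}{10^4L}.
\]
As $|e^{-\tau\mu}|\le1$, we conclude that $|\psi^N-e^{-\tau\mu}|\le1/(100L)\le1/(100\,\ell)$ on the whole line $\re z=\theta$. By \eqref{eq:J},
\[
|e^{tA}f(0)-v(\tau)|\le\frac{e^\ell}{400\,\ell}.
\]
Combined with \eqref{eq:v}, this gives $|e^{tA}f(0)|\ge e^\ell/(200\,\ell)-1$.
\end{proof}

\end{document}
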